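# Hierarchical Clustering Beyond Edge Cuts: Streaming Lower Bounds for Hypergraphs, Vertex Separators, and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta's objective for hierarchical clustering (HC) can be approximated in one pass over a graph stream with $\widetilde O(n)$ space, because cut sparsifiers preserve it [ACLMW22, AKLP22]. We ask whether this remains possible when similarity is given by *groups* of points (hyperedges), or when clusters are split by removing *vertices* instead of edges. The second setting includes treewidth, pathwidth, treedepth and balanced vertex separators.

The answer is negative for all of these problems, even with unbounded time and a polynomial approximation ratio. For all constants $\varepsilon>0$ and $p\ge1$, there is a $\delta>0$ such that:

- Estimating the optimal value within a factor $n^{\delta}$ in a single pass requires $n^{2-\varepsilon}$ space. In particular, every constant-factor estimate of treewidth needs $n^{2-o(1)}$ space.
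- Finding an $n^\delta$-approximate solution in $p$ passes requires $n^{1+1/(2^{2p-1}-1)-\varepsilon}$ space. Thus no constant number of passes gives an $n^{o(1)}$-approximation in $\widetilde O(n)$ space.
- A sketch that preserves all cuts of a hypergraph, or all vertex cuts of a graph, within a factor $n^{\delta}$ requires $n^{2-\varepsilon}$ bits.

The proofs use a dense bipartite graph made of large matchings, each of which determines the vertex cost of some cut while forming a negligible fraction of its edges. We obtain this graph from a nearly complete Ruzsa–Szemerédi graph by exchanging the roles of vertices and matchings.

## 1 Introduction

A hierarchical clustering splits a dataset recursively until only single points remain. Under Dasgupta's objective [Das16], each edge of a similarity graph pays the size of the cluster in which it is cut. Assadi, Chatziafratis, Łącki, Mirrokni and Wang [ACLMW22] showed that this objective suits the streaming model well. One pass and $\widetilde O(n)$ space, known as *semi-streaming* space, suffice to match the offline approximation ratio up to a constant. Their quadratic space lower bound concerns only exact solutions.

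Their algorithm rests on a structural fact. A hierarchy consists of cuts in induced subgraphs, and such cuts cannot be sparsified. However, the cost of a balanced hierarchy can be charged to *global* cuts, which can be sparsified [BK96].

Pairwise similarities and edge cuts are not the only way to define a hierarchy. Similarity often comes from a shared feature, such as the documents containing a word, and the natural input is then a hypergraph. When clusters overlap, one splits them by removing their shared vertices, which leads to elimination trees and tree decompositions. These hierarchies are also built from recursive balanced cuts. This suggests the following question:

> *Does the semi-streaming solvability of hierarchical clustering extend to hyperedges and vertex separators? If not, does a larger approximation ratio or a few more passes restore it?*

We prove that it does not extend, and that no subpolynomial ratio combined with a constant number of passes restores it.

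### 1.1 Background, Problem Definition, and Related Work

We consider six minimization objectives, defined formally in Section 2.1:

- Dasgupta's cost for hypergraphs;
- its vertex version, in which each removed vertex pays the size of the cluster it is removed from;
- treedepth, pathwidth and treewidth;
- the size of a balanced vertex separator.

The vertex version was introduced by Høgemo et al. [HBBPT21], who placed it in one family with Dasgupta's cost and treedepth.

For ordinary graphs, [ACLMW22] give single-pass semi-streaming algorithms for Dasgupta's cost. The ratio is $O(1)$ in exponential time, and $O(\sqrt{\log n})$ in polynomial time using [CC17]. Agarwal, Khanna, Li and Patil [AKLP22] independently showed that sparsification loses only a factor $1+o(1)$.

Much less is known for vertex separators. Treewidth at most $k$ can be decided in $\widetilde O(kn)$ space, and Chitnis and Cormode [ChC19] give a near-linear lower bound for this problem. Exact global vertex connectivity has communication complexity $\widetilde\Theta(n^{3/2})$ [BJMY25]. Two-terminal vertex connectivity inherits the lower bounds for bipartite matching [GKK12, AKL17], but that route stops at ratio 2, which the greedy matching achieves. We know of no earlier $n^{1+\Omega(1)}$ lower bound for approximating any of our objectives within a large constant in insertion-only streams.

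Hypergraphs have cut sparsifiers with $\widetilde O(n)$ hyperedges [CKN20], which may occupy $\widetilde O(n^2)$ bits. The lower bound closest to ours is due to Kapralov, Krauthgamer, Tardos and Yoshida [KKTY21]. From a Ruzsa–Szemerédi graph with $t$ induced matchings of size $a$, they derive an $\Omega(at)$-bit bound for sketching hypergraph cuts within a factor $1\pm O(a/n)$. For a small constant error, they obtain $n^{1+\Omega(1/\log\log n)}$ bits. Their bound does not apply to large factors.

### 1.2 Our Contributions

Our main result determines the single-pass space complexity of all six objectives, up to an $n^{o(1)}$ factor, for every subpolynomial approximation ratio. It holds even when only the value is wanted.

> **Result 1.** For every $\varepsilon>0$ there is a $\delta>0$ such that estimating any of the six objectives within a factor $n^\delta$ in one pass requires $n^{2-\varepsilon}$ space. The same holds for the vertex connectivity between two given vertices.

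Our graphs are unweighted and our hypergraphs have at most $n$ hyperedges, so $O(n^2)$ bits store the entire input.

The dependence of $\delta$ on $\varepsilon$ cannot be removed. A graph with more than $n^2/\alpha$ edges has treewidth more than $n/\alpha$. Hence, for treewidth, pathwidth and treedepth, an $\alpha$-approximation algorithm can store up to $n^2/\alpha$ edges and return a trivial solution if more arrive. For these three parameters, $n^{2-\Omega(1)}$ space is therefore possible *exactly* when the ratio is $n^{\Omega(1)}$.

Our second result shows that additional passes do not bring the space down to near-linear.

> **Result 2.** For all constants $p\geq 1$ and $\varepsilon>0$ there is a $\delta>0$ such that finding an $n^\delta$-approximate solution to any of the six objectives in $p$ passes requires $n^{1+1/(2^{2p-1}-1)-\varepsilon}$ space. A semi-streaming algorithm that finds a $\mathrm{polylog}(n)$-approximate solution needs $\Omega(\log\log\log n)$ passes.

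Result 2 concerns finding a solution, and we do not know whether its exponent is tight for $p\ge2$.

Finally, sparsification itself fails. Define the *vertex cost* of a cut $(U,\bar U)$ as the least number of vertices that cover its edges.

> **Result 3.** For every $\varepsilon>0$ there is a $\delta>0$ such that a sketch preserving all cuts of a hypergraph within a factor $n^\delta$ needs $n^{2-\varepsilon}$ bits. The same holds for the vertex costs of all cuts of a graph.

Together with [CKN20], this shows that an $n^{o(1)}$-approximate sketch of hypergraph cuts is essentially no smaller than a $1.01$-approximate one.

### 1.3 Our Techniques

**The obstruction.** Suppose each vertex of a set $A$ has many edges into a small common *core*, and possibly one more edge to a private *petal*. The petal edges hardly affect the number of edges leaving $A$. They do decide whether those edges can be covered by a few vertices.

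We construct a graph with $n^{2-\varepsilon}$ edges in which *every* edge is a petal edge for some large set $A$. The construction is a variant of the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [AMS12], which build on Fox and Loh [FL12]. What is new is how we use them. Their induced matchings become our vertices, and their non-neighborhoods become our cores. Near-completeness then turns into a polynomial approximation gap.

**The single-pass bound.** Random sampling would detect whether all petals of $A$ are present or all are absent. We therefore keep exactly half of them, and let the end of the stream attach groups of vertices of $A$ to new vertices. The optimum is governed by the number of groups that contain a petal.

We hide this number by matching moments, as in lower bounds for support size [RRSS09], with interpolation nodes modeled on Špalek's dual polynomial for OR [Špa08]. The analysis is a second-moment calculation in the tradition of Boolean hidden matching [GKKRW07, VY11]. Such problems were combined with Ruzsa–Szemerédi graphs in [AKL17].

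**The multi-pass bound.** We take a product of petal systems of rapidly decreasing sizes. Locating a cheap cut then requires following pointers that alternate between two players. This is in the spirit of the hierarchical embeddings of [AKNS24], and the analysis follows the pointer-chasing argument of [NW93].

Both bounds are first proved for a two-sided cut problem on graphs that we call *bridges*. A single reduction transfers them to all six objectives.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. The closed neighborhood of $v$ is $N[v]$. For a node $v$ of a rooted forest $T$, the set $T[v]$ consists of $v$ and its descendants.

### 2.1 Problem Definition

**Problem 1 (HC of a hypergraph).** The input is a list of hyperedges on a set $V$, with repetitions allowed. A solution is a rooted tree with leaf set $V$, and its *clusters* are the leaf sets of its subtrees. Each hyperedge pays the size of the smallest cluster containing it. The goal is to minimize the total payment.

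**Problem 2 (HC by vertex removal).** An *elimination forest* of $G=(V,E)$ is a rooted forest $T$ on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. Roots have depth 1. One objective is the total depth, which equals $\sum_v|T[v]|$. The other is the maximum depth, whose minimum is the *treedepth*.

**Problem 3 (Tree and path decompositions).** A tree decomposition assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The goal is to minimize the largest bag size, either over all trees or over paths.

Treewidth and pathwidth are these two optima minus one. On graphs with an edge, the shift changes approximation ratios by at most a factor of two, so we ignore it.

**Problem 4 (Balanced vertex separator).** A solution is a set $Z\subseteq V$ and a partition of $V\setminus Z$ into parts of size at most $2|V|/3$, with no edges between different parts. The goal is to minimize $|Z|$.

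These are our *six objectives*. To put them on a common scale, we divide the cost in Problem 1 and the total depth in Problem 2 by $|V|$. We write $\mathsf{OPT}$ for the optimum after this scaling. An *$\alpha$-estimate* of a number $x$ is a number in $[x,\alpha x]$.

Edges, or whole hyperedges, arrive in adversarial order, and space is measured in bits. An algorithm knows $V$ and has unlimited time and free access to random bits. It must succeed with probability at least $2/3$ on every input with at most $n$ vertices.

### 2.2 Standard Tools

We use Hoeffding's inequality, and Pinsker's inequality in the form $\|\mu-\nu\|_{\rm tvd}\le\sqrt{\mathbb D(\mu\,\|\,\nu)}$. We write $\mathcal U$ for the uniform distribution on the relevant set. We also use two standard facts.

**Fact 2.1.** If $Z_1,\dots,Z_k$ are independent and uniform, and $\Pi$ takes at most $2^s$ values, then
$$\sum_j \mathbb E_\Pi\, \mathbb D\big((Z_j\mid\Pi)\,\|\,\mathcal U\big)=\sum_j I(Z_j;\Pi)\le s .$$

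**Fact 2.2 (Rectangle property).** Suppose the inputs of a deterministic two-party protocol are independent. They remain independent after conditioning on a prefix of the messages, a function of Alice's input, and a function of Bob's input.

## 3 A Reduction from Bridges to Hierarchies

**Definition 3.1.** A *bridge* of size $g$ is a graph $\Gamma$ on three disjoint sets $X,I,Y$, each of size at most $g$. Every edge joins a vertex of $I$, called an *item*, to a vertex of $X\cup Y$.

- A *link* is a path $x,e,y$ with $x\in X$, $e\in I$ and $y\in Y$.
- A *blocker* is a set $S\subseteq X\cup Y$ that meets every link.
- A *labeling* is a map $\lambda:I\to\{X,Y\}$. It *violates* the edges that join an item $e$ to the side other than $\lambda(e)$. Its *order* is the least number of vertices covering all violated edges.

Every link contains a violated edge. So if $\Gamma$ has $m$ vertex-disjoint links, every labeling has order at least $m$.

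Given $\Gamma$ and an integer $B\ge2$, we build a graph $G(\Gamma,B)$ as follows.

1. Add isolated vertices to $\Gamma$ so that $|I|=g$ and $|X|=|Y|=4g$.
2. Take $P=\binom B2$ disjoint copies $\Gamma_{ij}$, one for each pair $i<j$ in $[B]$.
3. Put the $X$-side of $\Gamma_{ij}$ into a set $H_i$ and its $Y$-side into $H_j$. Turn each *hub* $H_i$ into a clique.

This graph has $n_0=9gP$ vertices, and each hub has $4g(B-1)=8n_0/(9B)$ vertices. Every edge has an endpoint in a hub. For Problem 1, we use the hypergraph on the same vertices with one hyperedge $N[v]$ for each hub vertex $v$.

**Lemma 3.2.** The following hold for each of the six objectives on this instance.

(a) If $\Gamma$ has a blocker of size $\sigma$, then $\mathsf{OPT}\le P(\sigma+10g/B)$.

(b) There is a randomized decoder, which does not see the edges of $\Gamma$, with the following property. Given a feasible solution of value $\Phi\le gP/250$, it outputs a labeling of order at most $50\Phi/P$ with probability at least $1/10$.

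(c) If $\Gamma$ has $m$ vertex-disjoint links, then $\mathsf{OPT}\ge Pm/250$.

*Proof.* (a) Let $S$ be the blocker, and let $Z$ be the union of its $P$ copies. Assign an item of $\Gamma_{ij}$ to hub $i$ if it has a neighbor in $X\setminus S$, and to hub $j$ otherwise. Let $V_i$ consist of $H_i$ and the items assigned to it. Then $|V_i|\le5g(B-1)=10gP/B$. Since $S$ is a blocker, $N[v]\subseteq V_i$ for every $v\in H_i\setminus Z$.

Each of the following solutions has value at most $|Z|+\max_i|V_i|$:

- the separator $Z$ with parts $V_i\setminus Z$, each of size at most $10n_0/(9B)\le 2n_0/3$;
- the path decomposition with bags $Z\cup V_i$;
- the elimination forest consisting of a path on $Z$, with a path on each $V_i\setminus Z$ below it;
- any HC tree that has every $V_i$ as a cluster.

In the last case, $|Z|$ hyperedges pay at most $n_0$ each, and the at most $n_0$ others pay at most $\max_i|V_i|$ each.

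(b) The decoder first computes a partition of the vertices into parts of size at most $2n_0/3$. The edges between different parts will be covered by a set $Z$ with $|Z|\le2\Phi$. The decoder need not know $Z$.

- *Separator.* Use the given parts, and make each vertex of the separator $Z$ a singleton.
- *Tree or path decomposition.* Some node, with bag $Z$, has at most $n_0/2$ vertices outside $Z$ in each of its branches. To find it, keep moving into a branch that has more; this walk never reverses a step. The branches define the parts of a separator $Z$.
- *Elimination forest.* Let $Z=\{v:|T[v]|>n_0/2\}$. The trees of $T-Z$ are the parts of a separator $Z$. For both objectives, $|Z|\le\frac2{n_0}\sum_v|T[v]|\le2\Phi$.
- *HC tree.* Use the maximal clusters of size at most $n_0/2$. Let $Z$ be the set of hub vertices whose hyperedges lie in no single part. Each such hyperedge pays more than $n_0/2$, so $|Z|\le2\Phi$. Every edge between different parts has a hub endpoint, and that endpoint lies in $Z$.

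Let $Q_i$ be a part containing the most vertices of $H_i$. The decoder picks a uniformly random pair $i<j$. It labels an item $X$ if its copy in $\Gamma_{ij}$ lies in $Q_i$, and $Y$ otherwise.

Call hub $i$ *good* if $|H_i\cap Z|\le|H_i|/10$. Since $|Z|\le gP/125=n_0/1125$, at most $B/100$ hubs are not good. Hubs are cliques, so every good hub satisfies $H_i\setminus Z\subseteq Q_i$. Consequently, one part serves as $Q_i$ for at most
$$\frac{2n_0/3}{0.9\cdot 8n_0/(9B)}=\frac{5B}6$$
good hubs. With probability at least $0.99\,(0.99-5/6)>0.15$, both chosen hubs are good and $Q_i\ne Q_j$. By Markov's inequality, $\Gamma_{ij}$ contains more than $25|Z|/P$ vertices of $Z$ with probability at most $0.04$.

Suppose both hubs are good and $Q_i\neq Q_j$. In $\Gamma_{ij}$, a violated edge whose hub endpoint is outside $Z$ joins two different parts, so its item lies in $Z$. Thus the vertices of $Z$ in $\Gamma_{ij}$ cover all violated edges. With probability at least $0.11$, the order is at most $25|Z|/P\le50\Phi/P$.

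(c) Note that $m\le g$. If $\mathsf{OPT}>gP/250$, we are done. Otherwise (b) gives $m\le50\,\mathsf{OPT}/P$. ∎

**From streaming to communication.** Give Alice the edges of $\Gamma$ at $X$, and Bob those at $Y$. Alice can generate the copies of her edges, or the hyperedges $N[v]$ for $v$ in the copies of $X$. Bob can generate the rest of the instance. A $p$-pass algorithm with space $s$ therefore gives a protocol with $2p-1$ alternating messages of $s$ bits each. Alice speaks first, and Bob obtains the output.

## 4 A Dense Petal System

For an integer $q\ge400$ divisible by 4, set
$$\eta=\frac{\ln18}{\ln q},\qquad c=\frac{2}{q^4\ln q}.$$
Then $0<c<\eta<1/2$, and $\eta\to0$ as $q\to\infty$.

**Lemma 4.1 (Petal system; cf. [AMS12]).** Let $D\ge2q^4$ be an integer and $N=q^D$. There are sets $R,L,\mathcal J$ of sizes $N$, $N^{1+\eta}$ and $N/2$ respectively, and for each $J\in\mathcal J$,

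- a set $A_J\subseteq L$ of size $N/2$,
- an injection $x_J:A_J\to R$, which gives the *petals*, and
- a *core* $C_J\subseteq R$ of size at most $4N^{1-c}$,

such that
$$J'\ne J\ \text{ and }\ e\in A_J\cap A_{J'}\quad\Longrightarrow\quad x_{J'}(e)\in C_J. \tag{1}$$

*Proof.* Let $R=[q]^D$, and let $\Lambda$ be the mean of $\|x-y\|_2^2$ for independent uniform $x,y\in R$. For $J\in R$, define
$$C_J=\{x\in R:\ \big|\|x-J\|_2^2-\Lambda\big|>D\}.$$
The squared distance is a sum of $D$ independent terms in $[0,q^2]$. By Hoeffding's inequality, the average of $|C_J|/N$ is at most $2e^{-2D/q^4}=2N^{-c}$. So we can choose a set $\mathcal J\subseteq R$ of $N/2$ points, each with $|C_J|\le4N^{1-c}<N/2$.

The number of $z\in\mathbb Z^D$ with $\|z\|_2^2\le2D$ is at most
$$2^{2D}\Big(\sum_{j\in\mathbb Z}2^{-j^2}\Big)^D\le9^D.$$
Greedy coloring therefore gives a map $\chi:R\to[9^D]$ under which distinct points of the same color have squared distance more than $2D$.

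Let $L=[2q]^D\times[9^D]$, so that $|L|=18^DN=N^{1+\eta}$. For each $J\in\mathcal J$, choose $N/2$ points $x\notin C_J$. For each of them, put $e=(J+x,\chi(x))$ into $A_J$ and set $x_J(e)=x$.

To prove (1), let $x=x_J(e)$ and $x'=x_{J'}(e)$. Then $J+x=J'+x'$, so $x\ne x'$. Also $\chi(x)=\chi(x')$, so $\|x-x'\|_2^2>2D$. The vectors $x'-J$ and $x-x'$ have sum $x-J$ and difference $x'-J'$. By the parallelogram law,
$$\|x'-J\|_2^2=\frac{\|x-J\|_2^2+\|x'-J'\|_2^2}{2}-\|x-x'\|_2^2<(\Lambda+D)-2D.$$
Hence $x'\in C_J$. ∎

## 5 A Lower Bound for Single-Pass Algorithms

This section proves Results 1 and 3.

**Theorem 1.** For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, each of the following requires at least $n^{2-\varepsilon}$ bits:

(i) a single-pass algorithm that computes an $n^\delta$-estimate of any one of the six objectives;

(ii) a single-pass algorithm that computes an $n^\delta$-estimate of the vertex connectivity between two given nonadjacent vertices;

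(iii) a sketch that, with probability at least $2/3$, gives $n^\delta$-estimates of all cuts of a hypergraph simultaneously, or of the vertex costs of all cuts of a graph.

We first construct two distributions with equal low moments. We then use them to define two kinds of bridges, and show that a short message cannot distinguish the two kinds.

Throughout the section, $q$ is fixed, $D\to\infty$, and we use the system of Lemma 4.1. Set
$$\beta=\lceil N^{c/5}\rceil,\quad t=\lceil2\log N\rceil,\quad h=\beta t^2,\quad u=\frac N4,\quad \Delta=\frac{u}{32h^2},\quad m=\Big\lfloor\frac{\Delta}{4h}\Big\rfloor .$$
Thus $\Delta=N^{1-2c/5-o(1)}$ and $m=N^{1-3c/5-o(1)}$. For large $N$, every core has size at most $m/\beta$.

### 5.1 Step One: Matching Moments

**Lemma 5.1.** There are distributions $\mu_0,\mu_1$ on $[0,1]$ with the same first $t$ moments, such that $\mu_0(\{0\})\ge1-7/\beta$ and $\mu_1$ is supported on $[1/h,1]$.

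*Proof.* Let $z_0=1/h$, and let $z_j=\beta j^2/h$ for $j\in[t]$. By Lagrange interpolation, every polynomial $F$ of degree at most $t$ satisfies
$$F(0)=\sum_{j=0}^t\omega_jF(z_j),\qquad \omega_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.$$
Here $\omega_0>0$. For $j\ge1$,
$$|\omega_j|=\frac1{\beta j^2-1}\prod_{i\in[t]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac1{\beta j^2-1}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac4{\beta j^2}.$$
So $\sum_{j\ge1}|\omega_j|\le7/\beta$.

Let $\mu_1$ put mass $\omega_j$ on each $z_j$ with $\omega_j>0$. Let $\mu_0$ put mass 1 on zero and mass $|\omega_j|$ on each $z_j$ with $\omega_j<0$. These measures give the same integral to every polynomial of degree at most $t$. In particular, they have the same total mass, which is at most $1+7/\beta$. Normalizing them proves the lemma. ∎

### 5.2 Step Two: The Hard Distribution

For each $J$, fix an enumeration $A_J=\{e_J(i,\xi):i\in[u],\ \xi\in\{\pm1\}\}$.

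> **Distribution $\mathcal D_b$, for $b\in\{0,1\}$.** The bridge has $X=R$, $I=L$ and $Y=[m]$.
>
> **Alice** receives independent uniform strings $w_J\in\{\pm1\}^u$ for $J\in\mathcal J$. For all $J$ and $i$, she joins the item $e=e_J(i,w_J(i))$ to $x_J(e)$.
>
> **Bob** receives a uniform $J^*\in\mathcal J$ and one *group* for each $y\in[m]$. Given $w=w_{J^*}$, the groups are independent and are sampled as follows.
>
> 1. Sample $\theta\sim\mu_b$, which is not revealed.
> 2. Make $h$ independent *draws* $(i,\xi)$. In each draw, $i$ is uniform in $[u]$. With probability $\theta$ the draw is a *hit*, and $\xi=w(i)$. Otherwise $\xi=-w(i)$.
>
> Bob joins $y$ to $e_{J^*}(i,\xi)$ for every draw of its group.

**Lemma 5.2.** Under $\mathcal D_0$, with probability at least $0.99$, there is a blocker of size at most $701m/\beta$. Under $\mathcal D_1$, with probability $1-o(1)$, there are at least $m/2$ vertex-disjoint links.

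*Proof.* Let $S$ consist of $C_{J^*}$ and all $y$ whose groups contain a hit. An item with a neighbor in $Y\setminus S$ has the form $e_{J^*}(i,-w(i))$. All of Alice's edges at this item come from indices other than $J^*$, so they end in $C_{J^*}$ by (1). Thus $S$ is a blocker. Under $\mathcal D_0$, a group contains a hit with probability at most $7/\beta$. Markov's inequality gives the first claim.

Under $\mathcal D_1$, reveal the groups in order. Call a hit *fresh* if its index $i$ appears in no earlier group. We have $\theta\ge1/h$ and $mh/u<0.01$. So, whatever the past, each group contains a fresh hit with probability at least $1-(1-0.99/h)^h>0.6$. With probability $1-o(1)$, at least $m/2$ groups contain one.

For each such group $y$, take the item $e$ of one fresh hit. The links $x_{J^*}(e),e,y$ are vertex-disjoint, because these items are distinct and $x_{J^*}$ is injective. ∎

### 5.3 Step Three: Indistinguishability

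We start with a single group.

**Lemma 5.3.** Let $\nu$ be a distribution on $\{\pm1\}^u$ with $\nu(w)\le2^{\Delta-u}$ for all $w$. Let $\mathcal Q_b$ be the law of one group when $w\sim\nu$ and $\theta\sim\mu_b$. Then $\|\mathcal Q_0-\mathcal Q_1\|_{\rm tvd}\le N^{-2}$.

*Proof.* Relative to the uniform distribution on $([u]\times\{\pm1\})^h$, the density of $\mathcal Q_b$ is
$$F_b=\mathbb E_{\theta\sim\mu_b}\mathbb E_{w\sim\nu}\prod_{j=1}^h\big(1+(2\theta-1)\,\xi_j\,w(i_j)\big).$$
Let $\kappa_l=\mathbb E_{\mu_1}(2\theta-1)^l-\mathbb E_{\mu_0}(2\theta-1)^l$. Then $|\kappa_l|\le2$, and $\kappa_l=0$ for $l\le t$. Expanding the product gives
$$F_1-F_0=\sum_{U\subseteq[h]}\kappa_{|U|}\Big(\prod_{j\in U}\xi_j\Big)\,\mathbb E_{w}\prod_{j\in U}w(i_j).$$
The terms are orthogonal under uniform signs $\xi_j$.

Take independent $w,w'\sim\nu$, and let $\rho=\langle w,w'\rangle/u$. Since the indices $i_j$ are independent and uniform,
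$$\mathbb E_{i_1,\dots,i_h}\Big(\mathbb E_w\prod_{j\in U}w(i_j)\Big)^2=\mathbb E\,\rho^{|U|}.$$
By Cauchy–Schwarz,
$$\|\mathcal Q_0-\mathcal Q_1\|_{\rm tvd}^2\le\tfrac14\,\mathbb E(F_1-F_0)^2\le\mathbb E\sum_{l>t}\binom hl|\rho|^l. \tag{2}$$

The sum in (2) is at most $4^{-t}/3$ when $|\rho|\le1/(4h)$, and it is always at most $2^h$. Fix $w'$, and compare $\nu$ with the uniform distribution. Hoeffding's inequality gives
$$\Pr\big[|\rho|>1/(4h)\big]\le2^\Delta\cdot2e^{-u/(32h^2)}=2\,(2/e)^\Delta .$$
Now $\Delta\ge4mh$, $h\ge t$ and $m\to\infty$. So for large $N$, the right side of (2) is at most
$$4^{-t}/3+2^{h+1}(2/e)^\Delta\le4^{-t}\le N^{-4}. \qquad∎$$

**Lemma 5.4.** Let $\Pi$ be a function of Alice's input with at most $\Delta N/800$ bits. The laws of $(\Pi,J^*,\text{all groups})$ under $\mathcal D_0$ and $\mathcal D_1$ are at total variation distance at most $0.03$.

*Proof.* The law of $(\Pi,J^*,w)$ does not depend on $b$. Let $\nu$ be the law of $w$ given $(\Pi,J^*)$, and let $\varphi=2^u\nu$ be its density. Since $|\mathcal J|=N/2$, Fact 2.1 gives $\mathbb E\,\mathbb D(\nu\|\mathcal U)\le\Delta/400$.

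Let $\zeta=\nu\{w:\varphi(w)>2^{\Delta/2}\}$. As $x\log(1/x)\le1$, we have $\mathbb E_\nu\max(\log\varphi,0)\le\mathbb D(\nu\|\mathcal U)+1$. By Markov's inequality,
$$\mathbb E\,\zeta\le\frac{\Delta/400+1}{\Delta/2}\le0.01 .$$

It suffices to show that, given $(\Pi,J^*)$, the two laws of the groups are at distance at most $2\zeta+2m/N^2$. This is trivial if $\zeta>1/2$. Otherwise, condition $\nu$ on the event $\varphi\le2^{\Delta/2}$. This moves each of the two laws by at most $\zeta$, and the new density of $w$ is at most $2^{\Delta/2+1}$.

Now switch the groups from $\mu_0$ to $\mu_1$ one at a time. In one step, $w$ and the other $m-1$ groups have the same joint law before and after the switch. Condition on those other groups.

Their indices are independent of $w$, and their signs take at most $2^{mh}$ values. Except with probability $N^{-2}$, the observed signs therefore have probability at least $2^{-mh}N^{-2}$ given the indices. In that case, Bayes' rule bounds the conditional density of $w$ by
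$$2^{\Delta/2+1}\cdot2^{mh}N^2\le2^\Delta .$$
The switched group is independent of the others given $w$, so Lemma 5.3 applies to it. Each of the $m$ steps thus costs at most $2N^{-2}$. ∎

### 5.4 Putting Everything Together: Proof of Theorem 1

Choose $q$ so that $\eta\le1/6$ and $(2-\eta)/(1+6\eta)>2-\varepsilon$. Given $n$, take the largest $D$ with $N^{1+6\eta}\le n$. Then $N\ge n^{1/(1+6\eta)}/q$, so for large $n$,
$$\Delta N/800\ge N^{2-\eta}\ge n^{2-\varepsilon}.$$
Set $\delta=c/20$, so that $n^\delta=o(\beta)$.

In each case of the theorem, we find a quantity that differs by a factor $\Omega(\beta)$ between the two events of Lemma 5.2. An $n^\delta$-estimate of it lets Bob distinguish $\mathcal D_0$ from $\mathcal D_1$ with advantage at least $1/3-0.01-o(1)$. Lemma 5.4 holds for every fixing of the random bits, so Alice's message must have more than $n^{2-\varepsilon}$ bits.

(i) The bridge has size $g=N^{1+\eta}$. Take $B=\lceil g\beta/m\rceil\le N^{2\eta}$. Then $G(\Gamma,B)$ has $9gP\le N^{1+6\eta}\le n$ vertices. By Lemma 3.2, the two events imply respectively
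$$\mathsf{OPT}\le711\,Pm/\beta\qquad\text{and}\qquad\mathsf{OPT}\ge Pm/500 .$$

(ii) Add to $\Gamma$ one terminal adjacent to all of $X$ and another adjacent to all of $Y$. A blocker separates the terminals, and disjoint links give internally disjoint paths between them. Their connectivity is thus at most $701m/\beta$ in one event and at least $m/2$ in the other.

(iii) For $U\subseteq I$, let $N_X(U)$ and $N_Y(U)$ be its neighborhoods in $X$ and $Y$.

In the graph case, Alice sketches her graph on $X\cup I$. Let $f(U)$ be the vertex cost of the cut defined by $U$. In the hypergraph case, she adds a point $v_0$ to $I$. For each $x\in X$, she forms a hyperedge from $v_0$ and the neighbors of $x$, and she sketches this hypergraph. The cut defined by $U$ then has value $f(U)=|N_X(U)|$.

In both cases, the sketch gives Bob an $n^\delta$-estimate of
$$\min_{U\subseteq I}\ \big(f(U)+|N_Y(I\setminus U)|\big).$$
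This minimum is at least the number of vertex-disjoint links, since each link contributes one to the first or the second term. It is at most the size of any blocker $S$: take $U$ to be the items whose $X$-neighbors all lie in $S$. ∎

## 6 A Lower Bound for Multi-Pass Algorithms

This section proves Result 2.

**Theorem 2.** Fix any one of the six objectives.

(i) For every integer $p\ge1$ and every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, a $p$-pass algorithm that outputs an $n^\delta$-approximate solution uses at least $n^{1+1/(2^{2p-1}-1)-\varepsilon}$ space.

(ii) An algorithm that outputs a $\mathrm{polylog}(n)$-approximate solution in $n\cdot\mathrm{polylog}(n)$ space makes $\Omega(\log\log\log n)$ passes.

We build a bridge from a tree of pointers. The bridge always has a small blocker, but any labeling of small order reveals information about many pointers at the last level. We show that the players cannot obtain this information in $2p-1$ short messages.

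**Parameters.** Let $r=2p$ and $a=2^{r-1}$. Take $q$ as in Section 4 and an integer $D$ with $\eta D\ge2q^4$, and set $M=q^D$. Level $i\in[r]$ uses its own petal system $(R_i,L_i,\mathcal J_i)$, of dimension
$$D_i=2^{r-1-i}D\quad(i<r),\qquad D_r=\lceil\eta D\rceil .$$
Write $N_i=q^{D_i}$ and $k_i=N_i/2$. In this section, $N=\prod_iN_i$ and $K=\prod_ik_i=N/2^r$. The dimensions are chosen so that
$$k_1\cdots k_{i-1}\,k_i^2\ge M^a/2^r\quad(1\le i<r),\qquad M^{a-1+\eta}\le N\le qM^{a-1+\eta}. \tag{3}$$

### 6.1 Step One: A Bridge Built from Pointers

We first fix a public *side* $z(J,e)\in\{X,Y\}$ for every $J\in\mathcal J_r$ and $e\in A_J$. Say that a map $L_r\to\{X,Y\}$ *fits* $J$ if it agrees with $z(J,\cdot)$ on at least $3/4$ of $A_J$.

**Claim 6.1.** The sides can be chosen so that every map fits at most a $1/100$ fraction of $\mathcal J_r$.

*Proof.* Choose the sides independently and uniformly. A fixed map fits each $J$ with probability at most $\exp(-k_r/8)$, independently for different $J$. Let $\ell=32\cdot18^{D_r}=16|L_r|/k_r$. The probability that some map fits $\ell$ indices is at most
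$$2^{|L_r|}\big(k_r\exp(-k_r/8)\big)^\ell\le2^{|L_r|}\exp(-\ell k_r/16)<1 .$$
Finally, $\ell/|\mathcal J_r|=64\,(18/q)^{D_r}\le1/100$. ∎

A *trail* of length $i$ is a sequence $(J_1,e_1,\dots,J_i,e_i)$ with $J_j\in\mathcal J_j$ and $e_j\in A_{J_j}$ for all $j\le i$. For each $i\in[r]$, a table $f_i$ maps the trails of length $i-1$ to $\mathcal J_i$. All entries of all tables are independent and uniform. Bob owns the odd levels and their tables, and Alice owns the even ones.

A trail is *correct at level $j$* if $J_j=f_j(J_1,e_1,\dots,J_{j-1},e_{j-1})$. It is *true* if it is correct at all its levels. There are exactly $k_1\cdots k_i$ true trails of length $i$.

> **The bridge.** Let $I=L_1\times\dots\times L_r$, and let $X$ and $Y$ be two copies of $R_1\times\dots\times R_r$. Each trail of length $r$ defines a candidate edge. It joins the item $(e_1,\dots,e_r)$ to the vertex $(x_{J_1}(e_1),\dots,x_{J_r}(e_r))$ on side $z(J_r,e_r)$.
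>
> **Alice** adds each candidate edge on side $X$ whose trail is correct at all even levels.
>
> **Bob** adds each candidate edge on side $Y$ whose trail is correct at all odd levels.

This bridge has size $g=N^{1+\eta}$, and each player can compute their own edges.

**Lemma 6.2.** The bridge always has a blocker of size at most $8rN\cdot N_r^{-c}$.

*Proof.* For each $j\in[r]$ and each true trail $\tau=(J_1,e_1,\dots,J_{j-1},e_{j-1})$, put the set
$$\{x_{J_1}(e_1)\}\times\dots\times\{x_{J_{j-1}}(e_{j-1})\}\times C_{f_j(\tau)}\times R_{j+1}\times\dots\times R_r$$
into $S$, on both sides. Level $j$ contributes at most $2\cdot4N\cdot N_j^{-c}$ vertices. Since $N_j\ge N_r$, the size bound follows.

Fix an item $e=(e_1,\dots,e_r)$. Let $\tau=(J_1^*,e_1,\dots,J_i^*,e_i)$ be the longest true trail that follows its coordinates; it may be empty. Consider an edge at $e$ whose other endpoint is outside $S$, and let $(J_1,e_1,\dots,J_r,e_r)$ be a trail for which this edge was added.

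This trail must begin with $\tau$. Otherwise, let $j\le i$ be the first level with $J_j\ne J_j^*$. Then $e_j\in A_{J_j}\cap A_{J_j^*}$, so (1) gives $x_{J_j}(e_j)\in C_{J_j^*}$. The endpoint would then lie in $S$.

If $i=r$, the trail equals $\tau$, so $e$ has at most one neighbor outside $S$.

If $i<r$, then $e_{i+1}\notin A_{f_{i+1}(\tau)}$ by the maximality of $\tau$. The trail is therefore incorrect at level $i+1$, and the owner of that level did not add the edge. So all neighbors of $e$ outside $S$ lie on the other player's side.

In both cases, $S$ meets every link through $e$. ∎

For a labeling $\lambda$ and a trail $\tau=(J_1,e_1,\dots,J_{r-1},e_{r-1})$, define $\lambda_\tau:L_r\to\{X,Y\}$ by $\lambda_\tau(e)=\lambda(e_1,\dots,e_{r-1},e)$.

**Lemma 6.3.** If $\lambda$ has order at most $K/8$, then $\lambda_\tau$ fits $f_r(\tau)$ for at least half of the true trails $\tau$ of length $r-1$.

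*Proof.* The candidate edges of all $K$ true trails of length $r$ are present. Two such trails first differ in some $e_j$, while sharing the same $J_j$. Since $x_{J_j}$ is injective, their edges differ in both endpoints. These $K$ edges therefore form a matching, and $\lambda$ violates at most $K/8$ of them.

There are $K/k_r$ true trails $\tau$ of length $r-1$. Each one for which $\lambda_\tau$ does not fit $f_r(\tau)$ accounts for more than $k_r/4$ violated edges of the matching. So at most half of them fail. ∎

### 6.2 Step Two: The Last Pointers Stay Hidden

**Lemma 6.4.** Consider a protocol with $r-1$ alternating messages, starting with Alice, each of $s\le M^a/(10^4r^32^r)$ bits. Bob outputs a labeling of order at most $K/8$ with probability at most $1/25$.

*Proof.* By averaging, we may assume the protocol is deterministic. Let $\Pi_i$ be its first $i$ messages, and let $W_i=(f_1,\dots,f_i,\Pi_i)$. For $0\le i<r$, define
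$$d_i=\mathbb E_{W_i}\ \mathbb E_{\tau}\ \big\|(f_{i+1}(\tau)\mid W_i)-\mathcal U\big\|_{\rm tvd},$$
where $\tau$ is uniform among the true trails of length $i$. This set of trails is determined by $W_i$. Clearly $d_0=0$. We claim that, for $1\le i<r$,
$$d_i\le d_{i-1}+\sqrt{rs\,2^r/M^a}. \tag{4}$$

Let $U=(f_1,\dots,f_{i-1},\Pi_i)$. Message $i$ is sent by the owner of $f_{i+1}$, and the other player owns $f_i$. Fact 2.2 therefore gives two identities:

1. The law of $f_{i+1}$ given $W_i=(U,f_i)$ equals its law given $U$.
2. The law of $f_i$ given $U$ equals its law given $W_{i-1}$.

For any trail $\pi$ of length $i$, let $b_U(\pi)=\|(f_{i+1}(\pi)\mid U)-\mathcal U\|_{\rm tvd}$. By the first identity,
$$d_i=\mathbb E\ b_U(\tau,f_i(\tau),e),$$
where $\tau$ is now a uniform true trail of length $i-1$, and $e$ is uniform in $A_{f_i(\tau)}$.

Given $U$ and $\tau$, the average over $e$ is a $[0,1]$-valued function of $f_i(\tau)$. By the second identity, replacing $f_i(\tau)$ with an independent uniform index changes the expectation by at most $d_{i-1}$. Hence
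$$d_i\le d_{i-1}+\mathbb E_U\,\mathbb E_{\pi\in\Sigma}\ b_U(\pi),$$
where $\Sigma$ is the set of all trails of length $i$ that extend a true trail of length $i-1$.

Given $f_1,\dots,f_{i-1}$, the set $\Sigma$ is fixed, and the entries $f_{i+1}(\pi)$ for $\pi\in\Sigma$ are independent and uniform. Also $\Pi_i$ has at most $rs$ bits. Fact 2.1, with Pinsker's and Jensen's inequalities, bounds the last expectation by $\sqrt{rs/|\Sigma|}$. By (3), $|\Sigma|=k_1\cdots k_{i-1}k_i^2\ge M^a/2^r$. This proves (4), and summing over $i$ gives $d_{r-1}\le1/100$.

Bob's labeling $\lambda$ is a function of his tables and $\Pi_{r-1}$. Alice owns $f_r$, so $\lambda$ and $f_r$ are independent given $W_{r-1}$. By Claim 6.1, the expected fraction of true trails $\tau$ of length $r-1$ for which $\lambda_\tau$ fits $f_r(\tau)$ is at most $d_{r-1}+1/100\le1/50$. Lemma 6.3 and Markov's inequality finish the proof. ∎

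### 6.3 Putting Everything Together: Proof of Theorem 2

Take $B=\lceil N^\eta N_r^c\rceil\le2N^{2\eta}$. Then $G(\Gamma,B)$ has at most $18N^{1+5\eta}\le N^{1+6\eta}$ vertices. Since $N_r\ge M^\eta$, Lemmas 3.2(a) and 6.2 give
$$\mathsf{OPT}\le(8r+10)\,PN\cdot N_r^{-c}\le13\,r\,2^r\,PK\cdot M^{-c\eta}.$$

Suppose a $p$-pass algorithm with space $s$ has approximation ratio $\alpha\le M^{c\eta}/(10^4r2^r)$. With probability at least $2/3$, its solution has value $\Phi\le PK/400\le gP/250$. Bob then applies the decoder of Lemma 3.2(b). Overall, he obtains a labeling of order at most $K/8$ with probability at least $1/15$. By Lemma 6.4,
$$\alpha\le\frac{M^{c\eta}}{10^4\,r\,2^r}\quad\Longrightarrow\quad s>\frac{M^a}{10^4\,r^3\,2^r}. \tag{5}$$

Given $n$, take the largest $D$ with $N^{1+6\eta}\le n$. Increasing $D$ by one multiplies $N$ by at most $q^a$. Together with (3), this gives
$$M\ge q^{-3}\,n^{1/((1+6\eta)(a-1+\eta))}. \tag{6}$$

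(i) As $q\to\infty$,
$$\frac{a}{(1+6\eta)(a-1+\eta)}\ \longrightarrow\ \frac a{a-1}=1+\frac1{2^{2p-1}-1}.$$
Fix $q$ so that $\eta\le1/6$ and the left side is within $\varepsilon/2$ of its limit. Set $\delta=c\eta/(4a)$. For large $n$, we have $\eta D\ge2q^4$, and (6) shows that $\alpha=n^\delta$ satisfies the hypothesis of (5). The conclusion of (5) gives the claimed space bound.

(ii) Let $p=\lfloor\frac14\log\log\log n\rfloor$, so that $a\le\sqrt{\log\log n}$. Take $q=4\cdot18^{20a}$. Then $\eta\le1/(20a)$, and hence $(1+6\eta)(a-1+\eta)\le a-1/2$.

The quantities $q$, $1/c$, $1/\eta$ and $2^r$ are all $(\log n)^{o(1)}$, and $q^{3a}\le\mathrm{polylog}(n)$. By (6), $\eta D\ge(\log n)^{1-o(1)}\ge2q^4$, so the construction is valid. Also $M^{c\eta}\ge\exp((\log n)^{1-o(1)})$, so (5) applies to every polylogarithmic ratio. It gives
$$s\ge n^{1+1/(2a)}/\mathrm{polylog}(n),$$
which exceeds $n\cdot\mathrm{polylog}(n)$ for large $n$. ∎
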